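# The Type I Error Exponent and Strong Consistency of a Two-Sample Test Based on Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Merchant and Hart compare two densities by means of ALB, an average of leave-one-out log-Bayes factors. For one kernel and smooth univariate densities with restricted tails, they show that both error probabilities of the test with critical value 0 tend to 0. We obtain rates and remove the smoothness conditions. Our setting is any dimension $d$, a radial kernel with tails no lighter than exponential, and a bandwidth $b$ chosen from the pooled data within a polynomial range. For every null density, the conditional type I error probability is eventually at most $\exp(-\kappa b^{-d})$ for some $\kappa>0$. For densities that are positive almost everywhere on a compact support of volume $v$, it equals $\exp\{-(I+o(1))vb^{-d}\}$, where $I$ is an explicit functional of the kernel. The same constant applies to normal-type tails when the kernel decays faster than every power. For Hall's kernel and $t$-kernels, a logarithmic moment is enough for almost sure convergence of ALB to the Jensen–Shannon divergence. For Hall's kernel, the order of that moment cannot be lowered.

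**Keywords:** Bayes factors; cross-validation; large deviations; permutation tests; strong consistency

## 1. Introduction

Merchant and Hart [1] introduced the two-sample statistic ALB as a leave-one-out version of the cross-validation Bayes factor of [2]. Their main theorem has two parts: the permutation test based on ALB is consistent, and $P(ALB<0)\to1$ under the null hypothesis. The second part allows the sign of ALB to serve as a test that needs no calibration. The proof uses Hall's expansions of Kullback–Leibler loss [3]. It therefore requires univariate data, Hall's smoothness and tail conditions, and a prescribed form for the risk. It gives no rate for the probability that the sign is wrong.

The present paper strengthens this theorem in three ways. Theorem 1 is a finite-sample inequality that holds for every pooled sample. It shows that the type I error probability of the zero cutoff vanishes for every distribution without atoms. Theorem 2, the main result, gives the exact exponential rate of this probability for two classes of densities, one of which involves no smoothness. Theorem 3 proves almost sure consistency under a logarithmic moment condition. All three results cover the kernel and the cross-validation bandwidth of [1].

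Several lines of work are related. Ref. [4] gives a distribution-free strongly consistent test based on histograms. Ref. [5] finds type II exponents for maximum mean discrepancy tests. Ref. [6] constructs betting tests whose p-values attain the optimal Jensen–Shannon exponent. Those exponents are on the scale of the sample size, whereas the type I error of the zero cutoff has the smaller scale $b^{-d}$. Tail inequalities for permuted quadratic statistics [7–9] do not identify exact exponents. Large deviations for sums of functions of multinomial counts are treated in [10], but overlapping kernels take ALB outside that class. Fourier integrals of the kind in Theorem 2 are known for quadratic forms of stationary Gaussian processes [11], and we borrow that determinant calculation. Our main task is to show that it remains valid, at exponentially small probabilities, for a nonquadratic function of permuted labels. We know of no earlier exact exponent for ALB.

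## 2. Methodology

Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be independent i.i.d. sequences from distributions $F$ and $G$ on $\mathbb R^d$. We observe $m$ of the former and $n$ of the latter, and write $Z_1,\ldots,Z_N$ for the pooled sample, where $N=m+n$. Limits are taken as $N\to\infty$, with $m$ a function of $N$.

### 2.1. The Test Statistic

Let $\sigma_i=1$ if $Z_i$ belongs to the first sample and $\sigma_i=0$ otherwise. For a kernel $L$ and bandwidth $b$, define the matrix $W$ by $w_{ii}=0$ and

$$w_{ij}=\frac{L((Z_i-Z_j)/b)}{\sum_{k\ne i}L((Z_i-Z_k)/b)},\qquad j\ne i .$$

The Bayes factor $B_i$ of [1] divides the leave-one-out kernel estimate at $Z_i$ from its own sample by that from the pooled sample. Thus

$$ALB=\frac1N\sum_{i=1}^N\log B_i,\qquad B_i=\frac{N-1}{m\sigma_i+n(1-\sigma_i)-1}\sum_j w_{ij}1\{\sigma_j=\sigma_i\}.$$

Let $P^*$ be the permutation law of the labels with the pooled sample held fixed, and put

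$$\alpha_N=P^*(ALB\ge0).$$

If $F=G$ and $b$ does not depend on the labels, then $P(ALB\ge0)=E\alpha_N$. Our asymptotic results use the following assumptions.

**A1.** $L(u)=\ell(|u|)$ is a probability density, $\ell$ is positive and nonincreasing, and $\log\ell$ is Lipschitz.

**A2.** $b$ is a symmetric function of the pooled sample, and $N^{-1/d+\epsilon}\le b\le N^{-\epsilon}$ for some $\epsilon>0$.

**A3.** $m/N\to\rho\in(0,1)$.

Assumption A1 holds for Hall's kernel, $\ell(r)\propto\exp\{-\frac12\log^2(1+r)\}$, and for Laplace and $t$-kernels. When $d=1$, the interval in A2 is the one used in [1].

### 2.2. A Finite-Sample Bound

Put $D=\sum_{i,j}w_{ij}^2$. This measures the degrees of freedom of the smoother.

**Theorem 1.** *(a) Let $L$ be positive, radial and nonincreasing, let $b>0$ be any symmetric function of the pooled sample, and suppose that $m,n\ge2$ and $0<\tau\le m/N\le1-\tau$. There are positive constants $C,\kappa$, depending only on $d$ and $\tau$, such that for every pooled sample and every $x\ge0$,*

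$$P^*\big(N\cdot ALB\ge x-\tau^3D/4\big)\le Ce^{-\kappa(D+x)}.$$

*In particular, $\alpha_N\le Ce^{-\kappa D}$.*

*(b) Assume A1–A3 and $F=G$. If $F$ has no atoms, then $\alpha_N\to0$ almost surely, and hence $P(ALB<0)\to1$. If $F$ has a density, there is $\kappa'>0$ such that, almost surely, $\alpha_N\le\exp(-\kappa'b^{-d})$ and $ALB<0$ for all large $N$.*

### 2.3. The Exact Exponent

We consider two classes of null densities $f$, each with a normalizing sequence $V$.

**A4.** The closed support of $F$ is compact with volume $v$, and $f>0$ almost everywhere on it. In this case $V=vb^{-d}$.

**A5.** The density $f$ is positive, and the Lipschitz constant of $\log f$ on $\{|x|\le r\}$ is bounded by a polynomial in $r$. Also, $-\log f(x)/\psi(x)\to1$ as $|x|\to\infty$, where $\psi$ is continuous, positive away from 0, and positively homogeneous of degree $\beta>0$. The kernel decays faster than every power. In this case

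$$V=\mathrm{vol}\{\psi\le1\}\,\{\log(Nb^d)\}^{d/\beta}\,b^{-d}.$$

With Hall's kernel, A5 covers normal densities, finite normal mixtures, and logistic and Laplace densities. Under either assumption, $V$ is asymptotic to the number of occupied cubes in a grid of side $b$ (Lemma A3).

Let $\hat L(\omega)=\int e^{i\omega\cdot u}L(u)\,du$. For $0\le t<1$, define

$$\varphi_t(x)=-tx-\tfrac12\log\{1-t+t(1-x)^2\},\qquad \Lambda(t)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\varphi_t(\hat L(\omega))\,d\omega .$$

On $[-1,1]$, $\varphi_t(x)$ and its $t$-derivatives are $O(x^2)$, locally uniformly in $t$. Hence $\Lambda$ is finite and smooth. It is strictly convex, and $\Lambda(0)=0$. The derivative $\partial_t\varphi_t(x)$ equals $-x^2/2$ at $t=0$ and $x^2(1-x)/\{1+(1-x)^2\}$ at $t=1/2$. So $\Lambda$ has a unique minimizer $t^*\in(0,1/2)$, and

$$I(L)=-\Lambda(t^*)>0 .$$

**Theorem 2.** *Assume A1–A3, and let $F=G$ have a density satisfying A4 or A5. Almost surely, for every $t\in(0,1)$,*

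$$\frac1V\log P^*\big(N\cdot ALB\ge\Lambda'(t)V\big)\longrightarrow\Lambda(t)-t\Lambda'(t).\tag{1}$$

*In particular, $t=t^*$ gives*

$$\alpha_N=\exp\{-(I(L)+o(1))V\}.\tag{2}$$

*Under A4 with nonrandom $b$, (1) and (2) also hold for the unconditional probabilities.*

The exponent does not involve $\rho$. Under A4, for a given bandwidth, it depends on $f$ only through the volume of the support, even if $f$ is discontinuous or unbounded.

### 2.4. Further Properties of ALB

Under the alternative we need only a moment condition.

**A6.** For some $\gamma\ge1$, $-\log L(u)\le C\{1+\log^\gamma(1+|u|)\}$, and $\log^\gamma(1+|x|)$ is integrable under $F$ and $G$.

One may take $\gamma=2$ for Hall's kernel and $\gamma=1$ for $t$-kernels. The densities of [3], which are those assumed in [1], have polynomial tails or compact support and so have all logarithmic moments. Put $H=\rho F+(1-\rho)G$, and define the weighted Jensen–Shannon divergence

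$$\Delta=\rho\,KL(F,H)+(1-\rho)KL(G,H).$$

**Theorem 3.** *Under A1–A3 and A6, $ALB\to\Delta$ almost surely. Densities need not exist. If $F\ne G$, then almost surely $ALB>0$ for all large $N$, and the exact permutation p-value is at most $\exp\{-N\Delta+o(N)\}$.*

The limit $\Delta$ was identified in [1] under Hall's conditions. It is also the optimal p-value exponent attained by the tests of [6]. Theorems 1 and 3 together show that, for densities satisfying A6, the zero cutoff almost surely makes only finitely many wrong decisions.

## 3. Examples

**A closed form.** Let $d=1$ and $L(u)=e^{-|u|}/2$, so that $\hat L(\omega)=(1+\omega^2)^{-1}$. With $s=1-t$,

$$1-t+t(1-\hat L)^2=\frac{\omega^4+2s\omega^2+s}{(1+\omega^2)^2}.$$

Factor the numerator and use $(2\pi)^{-1}\int\log\{(\omega^2+a^2)/(\omega^2+1)\}\,d\omega=a-1$ for $\operatorname{Re}a>0$. This gives

$$\Lambda(t)=1-\frac t2-\sqrt{\frac{s+\sqrt s}{2}},\qquad I(L)\approx0.029 .$$

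For standard normal data, therefore, $-\log\alpha_N\sim 2I(L)\sqrt{2\log(Nb)}/b$. A normal approximation would replace $\Lambda$ by its quadratic expansion at 0. That gives the constant $1/26\approx0.038$, which understates the error probability by an exponential factor.

**The order of the moment in A6.** Take Hall's kernel with $d=1$, and fix $0<\gamma_1<\gamma_2<2$. Let $f_0$ spread mass $2^{-k}$ uniformly over $[x_k,x_k+1]$, where $x_k=\exp(2^{k/\gamma_2})$, $k\ge1$. Put $f=(f_0+1_{[0,1]})/2$ and $g=(f_0+1_{[1,2]})/2$. These densities differ and have finite logarithmic moments of order $\gamma_1$.

When $m=n=2^k$, the $k$th interval contains exactly one point from each sample with probability bounded away from 0. On this event either point has $B_i\le N\ell(x_k/(2b))/\ell(1/b)$ for large $k$. Under A2, this implies $\log B_i\le-\kappa N^{2/\gamma_2}$ for some $\kappa>0$. Every other $B_j$ is at most 3, so $ALB<0$. The zero cutoff is thus inconsistent, and $\gamma=2$ cannot be replaced by any smaller number.

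## 4. Conclusions and Future Work

Consistency of the zero cutoff does not depend on smoothness or on optimality of the bandwidth. Under A4 or A5, its type I error exponent is the number of occupied bandwidth cells multiplied by a constant of the kernel. For polynomial tails, Theorem 1 gives an exponential bound, but we have not found the exact exponent. Nonradial product kernels, such as the one in the bivariate example of [1], are also not covered.

## Appendix A

### Appendix A.1. Preliminaries

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put $p=m/N$ and $\xi_i=(\sigma_i-p)/\sqrt{p(1-p)}$. For a nonnegative matrix $A$ with row sums at most 1, define

$$T(A)=\sum_i\log\{1+\xi_i(A\xi)_i\}.$$

The quantity $1+\xi_i\xi_j$ equals $1/p$ if both labels are 1, equals $1/(1-p)$ if both are 0, and vanishes otherwise. Therefore

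$$N\cdot ALB-T(W)=m\log\frac{m(N-1)}{(m-1)N}+n\log\frac{n(N-1)}{(n-1)N}\in[0,2].\tag{3}$$

Let $P^\circ$ make the labels independent Bernoulli$(p)$ variables. Then $P^*$ is $P^\circ$ conditioned on $\sum\sigma_i=m$, so $P^*\le C\sqrt N\,P^\circ$.

**Lemma A1.** *If $L$ is positive, radial and nonincreasing, then $\|W\|$ is bounded by a constant depending only on $d$.*

*Proof.* Write $\ell(r)=\int_0^\infty1\{\ell(r)>s\}\,ds$. Row $i$ of $W$ is then a mixture of uniform distributions on nonempty sets $\{j\ne i:|Z_j-Z_i|\le r\}$. For any vector $u$, the average of $|u_j|$ over such a set is at most twice the average with $i$ included. Hence $|(Wu)_i|$ is at most twice the centered maximal function of $|u|$ with respect to the empirical measure. If there are ties, first average $|u|$ over tied points, which does not increase its norm. For every Radon measure on $\mathbb R^d$, the centered maximal operator is bounded on $L^2$ by a constant depending only on $d$ ([12], Theorem 2.19). ∎

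The next lemma is a Hanson–Wright inequality for $P^*$. Inequalities of this type are known [7,9], and we include a short derivation of the form needed.

**Lemma A2.** *If $N\ge4$ and $\tau\le p\le1-\tau$, then for every matrix $\Gamma$ and $s>0$,*

$$P^*(\xi^T\Gamma\xi-\operatorname{tr}\Gamma\ge s)\le C\exp\{-\kappa\min(s^2/\|\Gamma\|_F^2,\ s/\|\Gamma\|)\},$$

*where $C$ and $\kappa$ depend only on $\tau$.*

*Proof.* Under $P^\circ$ this is the Hanson–Wright inequality [13]. Split the indices into four nearly equal groups, and $\Gamma$ into the corresponding 16 blocks. Each block involves $k\le3N/4$ labels. For a pattern of these labels with $j$ ones, the ratio of its probabilities under $P^*$ and $P^\circ$ is

$$P\{\mathrm{Bin}(N-k,p)=m-j\}/P\{\mathrm{Bin}(N,p)=m\}\le C,$$

by Stirling's formula. Apply the independent case to each block, with $s/16$ in place of $s$. ∎

We often divide $\mathbb R^d$ into cubes of side $\delta b$, called cells and indexed by $c\in\mathbb Z^d$. Let $c_i$ be the cell of $Z_i$, let $N_c$ be the count in cell $c$, and let $\mathcal O$ be the set of occupied cells. Put $L_k=L(\delta k)$ and $s_c=\sum_kL_kN_{c+k}$. By A1, $\sum_kL_k<\infty$ and

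$$L((Z_i-Z_j)/b)=e^{O(\delta)}L_{c_i-c_j}.\tag{4}$$

For fixed $\delta$, $|\mathcal O|=o(N)$ almost surely. Indeed, a fixed large ball meets $O(b^{-d})=o(N)$ cells and contains all but a small fraction of the data.

Taking $\delta=1$ in (4) gives $w_{ij}\le CL_{c_i-c_j}/N_{c_i}$ whenever $N_{c_i}\ge2$. Sum first over $i$, and note that there are at most $|\mathcal O|$ other rows. It follows that

$$\lim_{R\to\infty}\limsup_{N}\frac1N\sum_{i,j}w_{ij}1\{|Z_i-Z_j|>Rb\}=0\quad\text{a.s.}\tag{5}$$

For $c\in\mathcal O$, let $U_c$ be the maximum over $q\in[0,1]$ of the log-likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ for the labels in $c$. Chernoff's bound gives $P^\circ(U_c>u)\le2e^{-u}$, and so

$$E^\circ e^{tU_c}\le2/(1-t),\qquad0<t<1.\tag{6}$$

Finally, suppose that $F=G$. The relative deviation inequality ([14], Theorem 5.1) and the Borel–Cantelli lemma give the following for any Vapnik–Chervonenkis class. Almost surely, for all large $N$ and all sets $Q$ in the class,

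$$\big|\#\{i:Z_i\in Q\}-NF(Q)\big|\le C\{\sqrt{NF(Q)\log N}+\log N\}.\tag{7}$$

Apply this to cubes and use Cauchy–Schwarz over the cells meeting a large ball. For fixed $\delta$, we obtain

$$\sum_c|N_c/N-F(c)|\to0\quad\text{a.s.}\tag{8}$$

### Appendix A.2. Proof of Theorem 1

We have $\xi_i^2\ge\tau$, and $\log(1+x)\le x-\tau^2x^2/2$ when $0<1+x\le1/\tau$. Thus

$$T(W)\le\xi^T\Gamma\xi,\qquad\Gamma=W-\tfrac12\tau^3W^TW .$$

Here $\operatorname{tr}\Gamma=-\tau^3D/2$, and Lemma A1 gives $\|\Gamma\|\le C$ and $\|\Gamma\|_F^2\le CD$. If $x+\tau^3D/4\ge4$, part (a) follows from (3) and Lemma A2 with $s=x+\tau^3D/4-2$. Otherwise it holds after enlarging $C$.

For (b), use (5) to choose $R$ so that pairs within distance $Rb$ eventually carry total weight at least $N/2$. Suppose that at least $3N/4$ of the points have at most $\nu$ neighbors within that distance. Their rows put weight at least $N/4$ on at most $N\nu$ pairs, so Cauchy–Schwarz gives $D\ge N/(16\nu)$. If $F$ has no atoms, (7) allows $\nu=o(N)$. Then $D\to\infty$ and $\alpha_N\to0$.

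If $F$ has a density, use cells of side $Rb$. At most $3^d/(ab^d)$ cells have more than $aNb^d$ points in the block of $3^d$ cells centered on them. Their union has volume at most $(3R)^d/a$, and hence $F$-measure at most $1/8$ when $a$ is a large constant. By (8), we may eventually take $\nu=aNb^d$. This gives $D\ge b^{-d}/(16a)$ and the stated bound on $\alpha_N$. Lastly, part (a) shows that $P\{ALB\ge0,\ D\ge N^{d\epsilon}/(16a)\}$ is summable. The Borel–Cantelli lemma completes the proof. ∎

### Appendix A.3. Regularity of the Cell Counts

Appendices A.3–A.6 use the assumptions of Theorem 2. We take $1/\delta$ to be an integer, and all $o(\cdot)$ terms refer to $N\to\infty$ with $\delta$ fixed. For $c\in\mathcal O$, put

$$e_c=\sum_kL_k\,|N_{c+k}/N_c-1| .$$

**Lemma A3.** *Almost surely, $|\mathcal O|\sim\delta^{-d}V$, $\max_cN_c=o(N)$, and there are sets $\mathcal R\subset\mathcal O$ such that*

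$$|\mathcal O\setminus\mathcal R|=o(V),\qquad\min_{\mathcal R}N_c\to\infty,\qquad\max_{\mathcal R}e_c\to0 .$$

*Proof.* The claim about $\max N_c$ follows from (8).

Assume A4, and let $f_N$ be the histogram on the cells. By (8), $f_N\to f$ in $L^1$. Continuity of translation and dominated convergence give

$$\sum_kL_k\|f_N(\cdot+\delta bk)-f_N\|_1\to0 .$$

On an occupied cell $c$, the summed integrand is $f_Ne_c$. The support has finite volume and $f>0$ almost everywhere on it. Hence $N_c\to\infty$ and $e_c\to0$ in Lebesgue measure on the support. For $\eta_N\to0$ slowly enough, the cells $\mathcal R=\{c:N_c\ge1/\eta_N,\ e_c\le\eta_N\}$ therefore cover volume at least $v-o(1)$. All occupied cells lie in a shrinking neighborhood of the support, which has volume $v+o(1)$. This proves the lemma under A4.

Assume A5. Put $s=\log(Nb^d)$, so that $s\asymp\log N$, and fix $\theta\in(0,1)$. By homogeneity, the boundary of $\{\psi\le1\}$ has volume zero. The number of cells meeting $\{\psi\le(1\pm\theta)s\}$ is therefore asymptotic to $(1\pm\theta)^{d/\beta}\delta^{-d}V$.

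Let $c$ meet $\{\psi\le(1-\theta)s\}$. Then $NF(c)\ge e^{\theta s/2}$ for large $N$, and $\log f$ varies by $o(1)$ within distance $2\sqrt b$ of $c$. By (7), $N_c\to\infty$ and $N_{c+k}/N_c\to1$, uniformly over these $c$ and over $|\delta k|\le b^{-1/2}$. The remaining $k$ contribute at most $N\sum_{|\delta k|>b^{-1/2}}L_k=o(1)$ to $e_c$.

Also, $F\{\psi>(1+\theta)s\}\le e^{-(1+\theta/2)s}$ for large $N$. By (7) for the nested class $\{\psi>u\}$, this region contains $o(V)$ observations. Now let $\theta\to0$ slowly. ∎

The rest of the proof of (1) uses the pooled samples only through Lemma A3 and the relations $\log N=o(V)$ and $V=o(N)$.

### Appendix A.4. Reduction to a Lattice Statistic

Choose $M=M_N\to\infty$ so slowly that

$$M^3\le\min_{\mathcal R}N_c,\quad M^2|\mathcal O\setminus\mathcal R|=o(V),\quad M\max_{\mathcal R}e_c\to0,\quad M\max_cN_c\le N .\tag{9}$$

Call a cell *full* if $N_c\ge M^2$. The cells that are not full contain $o(V)$ observations in all. Put

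$$\mathcal B=\{c:N_c\ge M\},\qquad K=M^{1/10},\qquad S_c=N_c^{-1/2}\sum_{i:c_i=c}\xi_i,$$

with $S_c=0$ for empty cells. Let $\mathcal E$ be the event that $|S_c|\le K$ for every $c\in\mathcal B$ and that all labels in cells outside $\mathcal B$ equal 1.

Choose $r=r(\delta)$ with $\sum_{|k|>r}L_k\le\delta^{d+2}L(0)$. Define $A$ by

$$a_{ij}=L_{c_i-c_j}/s_{c_i}\quad\text{if } c_i\text{ is full},\ j\ne i,\ |c_i-c_j|\le r,$$

and $a_{ij}=0$ otherwise.

**Lemma A4.** *Fix $\lambda\in(0,1)$. For small $\delta$ and large $N$, there are matrices $\Gamma_1,\Gamma_2$, not depending on the labels, such that*

$$\lambda T(W)\le T(\lambda A)+\xi^T\Gamma_1\xi+o(V)\quad\text{for all labelings},$$

$$T(W)\ge T(A)-\xi^T\Gamma_2\xi-o(V)\quad\text{on }\mathcal E .$$

*Moreover, $P^*(\xi^T\Gamma_j\xi\ge\sqrt\delta\,V)\le Ce^{-\kappa V/\sqrt\delta}$ for $j=1,2$, with $C$ and $\kappa$ independent of $\delta$.*

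*Proof.* Constants in this proof do not depend on $\delta$ unless this is indicated. Let $W_1$ be $W$ with the rows of non-full cells set to zero. Let $\tilde A$ be defined like $A$ but without the restriction $|c_i-c_j|\le r$. By (4), $|W_1-\tilde A|\le C\delta W$ entrywise for large $N$.

For cells of side $b$ we have $\max_jw_{ij}\le C/N_{c_i}$. Hence $D\le CV$, by Lemma A3 with $\delta=1$.

Since $s_c\ge L(0)N_c$, the nonnegative matrix $\tilde A-A$ has column sums at most $\delta^{d+2}$ and entries at most $\delta^{d+2}/N_{c_i}$. Its row sums are at most 1. Its squared operator norm is thus at most $\delta^{d+2}$, and its squared Frobenius norm is at most $\delta^{d+2}|\mathcal O|$. With Lemma A1, these facts give

$$\|W_1-A\|\le C\delta,\qquad\|W_1-A\|_F^2\le C\delta^2V.\tag{10}$$

Both $W_1$ and $A$ have operator norm at most $C$ and squared Frobenius norm at most $CV$.

Put $x_i=\xi_i(W_1\xi)_i$ and $y_i=\xi_i(A\xi)_i$, which are at least $-1$. Each term of $T(W)$ is bounded above by a constant, so $T(W)\le T(W_1)+o(V)$. Concavity gives

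$$\lambda\log(1+x_i)\le\log(1+\lambda x_i)\le\log(1+\lambda y_i)+\lambda(x_i-y_i)+\frac{|x_i-y_i||y_i|}{1-\lambda}.$$

Since $|x-y||y|\le\delta^{-1}(x-y)^2+\delta y^2$, the first assertion holds with

$$\Gamma_1=\lambda(W_1-A)+C\{\delta^{-1}(W_1-A)^T(W_1-A)+\delta A^TA\}.$$

Now work on $\mathcal E$, using at first the weights $L_{c_i-c_j}$. In each cell of $\mathcal B$ the proportion of ones is $p+o(1)$, even after one point is removed. Cells outside $\mathcal B$ contain only ones and have total weight at most $M\sum_kL_k$. So a point labeled 1 gives a share at least $p-o(1)$ of its weight to its own label.

A point labeled 0 lies in a cell $c\in\mathcal B$, and that cell has weight $L(0)(N_c-1)$. The share for its own label is therefore at least some $\kappa_\delta>0$, and is $1-p-o(1)$ if $c$ is full.

By (4), returning to the true weights changes these shares by a factor $e^{O(\delta)}$. Hence $T(W)\ge T(W_1)-o(V)$, and $1+x_i\ge1/2$ for all $i$ when $\delta$ is small. Concavity now gives

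$$\log(1+y_i)\le\log(1+x_i)+(y_i-x_i)+2|y_i-x_i||x_i| .$$

This proves the second assertion, with

$$\Gamma_2=A-W_1+C\{\delta^{-1}(W_1-A)^T(W_1-A)+\delta W_1^TW_1\}.$$

By (10), $\|\Gamma_j\|\le C\delta$ and $\|\Gamma_j\|_F^2\le C\delta^2V$. Since $W_1-A$ has zero diagonal, $\operatorname{tr}\Gamma_j\le C\delta V$. The last assertion follows from Lemma A2 with $s=\sqrt\delta\,V/2$. ∎

### Appendix A.5. The Moment Generating Function

Fix $\delta$, $\lambda\in(0,1]$ and $t\in(0,1)$. Constants in this subsection may depend on all three. Define

$$l_k=\frac{\lambda L_k1\{|k|\le r\}}{\sum_jL_j},\qquad\hat l(\omega)=\sum_kl_ke^{ik\cdot\omega},\qquad\Lambda_{\delta,\lambda}(t)=\frac{\delta^{-d}}{(2\pi)^d}\int_{[-\pi,\pi]^d}\varphi_t(\hat l(\omega))\,d\omega .$$

**Lemma A5.** *Both $V^{-1}\log E^*e^{tT(\lambda A)}$ and $V^{-1}\log E^*[e^{tT(\lambda A)};\mathcal E]$ converge to $\Lambda_{\delta,\lambda}(t)$.*

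*Proof.* It suffices to bound the first expectation above and the second below.

*Step 1: the contribution of one cell.* Write $T(\lambda A)=\sum_{c\in\mathcal O}T_c$. Here $T_c=0$ unless $c$ is full, in which case

$$T_c=\sum_{i:c_i=c}\log(1+\xi_ih_c-a_c\xi_i^2),$$

$$h_c=\frac\lambda{s_c}\sum_{|k|\le r}L_k\sqrt{N_{c+k}}\,S_{c+k},\qquad a_c=\frac{\lambda L(0)}{s_c}\le\frac1{N_c}.$$

The number $q=p+\sqrt{p(1-p)}\,h_c$ is a convex combination of $p$ and labels, so it lies in $[0,1]$. Also, $1+\xi_ih_c$ is the likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ at $\sigma_i$. For every labeling and every occupied cell we therefore have

$$T_c\le U_c.\tag{11}$$

By Cauchy–Schwarz, $|h_c|\le CN_c^{-1/2}\max_{|k|\le r}|S_{c+k}|$. On $\mathcal E$, every $S_c$ is $O(\sqrt M)$, so expanding the logarithm gives

$$T_c=O(M)\quad\text{on }\mathcal E .\tag{12}$$

Suppose that $c\in\mathcal R$ and $|S_{c+k}|\le K$ for all $|k|\le r$. Then $\sum_{i:c_i=c}\xi_i^2=N_c+O(K\sqrt{N_c})$, and Taylor's formula gives

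$$T_c=S_c\sqrt{N_c}\,h_c-\tfrac12N_ch_c^2-a_cN_c+O(K^3/\sqrt{N_c}).$$

Moreover, $\sqrt{N_c}\,h_c=(l*S)_c+O(Ke_c)$ and $a_cN_c=l_0+O(e_c)$, where $*$ is convolution on $\mathbb Z^d$. By (9), uniformly over such cells and labelings,

$$T_c=\tfrac12S_c^2-\tfrac12(S-l*S)_c^2-l_0+o(1).\tag{13}$$

For $c\in\mathcal B$ and $|S_c|\le K$, we similarly have $U_c=S_c^2/2+o(1)$. Stirling's formula gives, uniformly over $c\in\mathcal B$ and attainable values $|x|\le K$,

$$P^\circ(S_c=x)=(1+o(1))\{2\pi p(1-p)N_c\}^{-1/2}e^{-x^2/2}.\tag{14}$$

*Step 2: a determinant.* For $J\subset\mathcal B$, let $\mathcal R_J$ be the set of cells of $\mathcal R$ at distance greater than $r$ from $J$. For large $N$, every cell within any fixed distance of $\mathcal R$ is full. We may therefore define a symmetric matrix $H_J$, indexed by $\mathcal B\setminus J$, by

$$z^TH_Jz=(1-t)|z|^2+t\sum_{c\in\mathcal R_J}(z-l*z)_c^2 .$$

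We claim that, uniformly in $J$,

$$-tl_0|\mathcal R_J|-\tfrac12\log\det H_J=V\Lambda_{\delta,\lambda}(t)+O(|J|)+o(V).\tag{15}$$

Let $H'$ be the restriction to $\mathcal O\times\mathcal O$ of the convolution matrix with symbol $\chi=1-t+t(1-\hat l)^2$. For each fixed $j$ and large $N$, the diagonal entry of $(H')^j$ at any $c\in\mathcal R$ is $(2\pi)^{-d}\int\chi^j$. The spectrum of $H'$ lies in $[1-t,4]$, and $|\mathcal R|\sim|\mathcal O|$. Approximating the logarithm by polynomials, as in Szegő's theorem, gives

$$|\mathcal O|^{-1}\log\det H'\to(2\pi)^{-d}\int_{[-\pi,\pi]^d}\log\chi .$$

Extend $H_J$ to $\mathcal O$ by the identity. Its spectrum also lies in $[1-t,4]$, and it differs from $H'$ by a matrix of rank $O(|J|+|\mathcal O\setminus\mathcal R|)$. By eigenvalue interlacing, the log-determinants differ by the same order. Since $l_0=(2\pi)^{-d}\int\hat l$ and $|\mathcal O|\sim\delta^{-d}V$, (15) follows.

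*Step 3: the upper bound.* Decompose $E^\circ e^{tT(\lambda A)}$ according to the set $J=\{c\in\mathcal B:|S_c|>K\}$. Use (13) on $\mathcal R_J$ and (11) on all other cells, with $U_c=S_c^2/2+o(1)$ on $\mathcal B\setminus J$.

Cells are independent under $P^\circ$. By (6), each cell of $\mathcal O\setminus\mathcal B$ contributes a factor at most $2/(1-t)$, and there are $o(V)$ such cells. Each cell of $J$ contributes at most

$$\zeta=\max_{c\in\mathcal B}E^\circ[e^{tU_c};|S_c|>K].$$

By (6) and the inequalities of Hölder and Chebyshev, $\zeta\to0$.

For the cells in $\mathcal B\setminus J$, apply (14) and compare the lattice sum with an integral. The lattice spacings are $O(M^{-1/2})$, so the exponent varies by $O(KM^{-1/2}V)=o(V)$ over each lattice box. These cells thus contribute at most $e^{o(V)-tl_0|\mathcal R_J|}(\det H_J)^{-1/2}$. By (15),

$$E^\circ e^{tT(\lambda A)}\le e^{V\Lambda_{\delta,\lambda}(t)+o(V)}\sum_{J\subset\mathcal B}(C\zeta)^{|J|}=e^{V\Lambda_{\delta,\lambda}(t)+o(V)} .$$

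Passing to $P^*$ costs a factor $C\sqrt N=e^{o(V)}$.

*Step 4: the lower bound.* Let $z$ be a centered Gaussian vector with covariance $H_\emptyset^{-1}$. The eigenvalues of this covariance are at most $1/(1-t)$. Šidák's inequality [15] states that, for centered jointly Gaussian variables $z'_j$, $P(|z'_j|\le a_j\text{ for all }j)\ge\prod_jP(|z'_j|\le a_j)$. It shows that the set

$$\mathcal K=\Big\{z:\ \max_{\mathcal B}|z_c|\le K-1,\ \ \Big|\sum_{\mathcal B}\sqrt{N_c}\,z_c\Big|\le\sqrt N\Big\}$$

has probability $e^{-o(V)}$.

Given $z\in\mathcal K$, assign $\lfloor pN_c+\sqrt{p(1-p)N_c}\,z_c\rfloor$ ones to each $c\in\mathcal B$, and label all points outside $\mathcal B$ with 1. The total number of ones differs from $m$ by an integer $j=O(\sqrt N+V)$. By (9),

$$\Sigma:=\sum_{\mathcal B}\sqrt{N_c}\ge\max\{|\mathcal B|\sqrt M,\ \tfrac12\sqrt{NM}\}.$$

Remove the discrepancy by a rule that depends only on $j$ and changes the count in each $c\in\mathcal B$ by at most $1+|j|\sqrt{N_c}/\Sigma$. The resulting counts total $m$ and satisfy $S_c=z_c+O(M^{-1/2})$ on $\mathcal B$. Hence $\mathcal E$ holds, and $S^TH_\emptyset S=z^TH_\emptyset z+o(V)$. Each resulting count vector comes from at most $2N+1$ rounded vectors.

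Under $P^\circ$, the prescribed labels outside $\mathcal B$ have probability $e^{-o(V)}$. On $\mathcal E$, (9), (12) and (13) give

$$tT(\lambda A)-\tfrac12\sum_{\mathcal B}S_c^2=-\tfrac12S^TH_\emptyset S-tl_0|\mathcal R|+o(V).$$

Combining these facts with (14),

$$E^*[e^{tT(\lambda A)};\mathcal E]\ge E^\circ\Big[e^{tT(\lambda A)};\mathcal E,\sum_i\sigma_i=m\Big]\ge e^{-tl_0|\mathcal R|-o(V)}\int_{\mathcal K}\frac{e^{-z^TH_\emptyset z/2}}{(2\pi)^{|\mathcal B|/2}}\,dz .$$

The integral equals $(\det H_\emptyset)^{-1/2}e^{-o(V)}$, and (15) finishes the proof. ∎

### Appendix A.6. Proof of Theorem 2

As $\delta\to0$, the functions $\hat l(\delta\omega)1\{\omega\in[-\pi/\delta,\pi/\delta]^d\}$ converge pointwise to $\lambda\hat L(\omega)$, by convergence of Riemann sums. Their squared $L^2$ norms are $(2\pi)^d\delta^{-d}\sum_kl_k^2$, which tend to $\|\lambda\hat L\|_2^2$. They therefore converge in $L^2$. Since $|\varphi_t(x)-\varphi_t(y)|\le C|x-y|(|x|+|y|)$ on $[-1,1]$,

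$$\lim_{\delta\to0}\Lambda_{\delta,1}(t)=\lim_{\lambda\uparrow1}\lim_{\delta\to0}\Lambda_{\delta,\lambda}(t)=\Lambda(t).$$

By convexity, $\Lambda'_{\delta,1}\to\Lambda'$ on $(0,1)$ as well.

Fix $t\in(0,1)$ and put $x=\Lambda'(t)$. By (3), Lemmas A4 and A5, and Markov's inequality,

$$\limsup\frac1V\log P^*(N\cdot ALB\ge xV)\le\max\Big\{\Lambda_{\delta,\lambda}(t)-t(\lambda x-2\sqrt\delta),\ -\frac{\kappa}{\sqrt\delta}\Big\}.$$

Letting $\delta\to0$ and then $\lambda\uparrow1$ gives the upper bound in (1).

For the lower bound, take $u\in(t,1)$. By strict convexity, $y=\Lambda'_{\delta,1}(u)$ exceeds $x+2\sqrt\delta$ for small $\delta$. Consider the probability measure proportional to $e^{uT(A)}1_{\mathcal E}\,dP^*$. Lemma A5 at parameters on either side of $u$, together with Markov's inequality, shows that $T(A)/V\to y$ in probability under this measure. Changing back to $P^*$ yields

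$$P^*\{T(A)\ge(x+2\sqrt\delta)V,\ \mathcal E\}\ge\exp\{V(\Lambda_{\delta,1}(u)-uy-o(1))\}.$$

By (3) and Lemma A4, $P^*(N\cdot ALB\ge xV)$ is at least the left side minus $Ce^{-\kappa V/\sqrt\delta}$. The subtracted term is negligible for small $\delta$. Letting $\delta\to0$ and then $u\downarrow t$ proves (1).

Finally, assume A4 with $b$ nonrandom. Let $\Omega_N$ be the event that the data lie in the support and the sum in (8) is at most $N^{-d\epsilon/4}$ for every integer $1/\delta\le\log N$. For each such $\delta$, the support meets $O(N^{1-d\epsilon}\log^dN)$ cells. Hoeffding's inequality and a union bound over all unions of these cells give, for large $N$,

$$P(\Omega_N^c)\le\exp(-N^{1-d\epsilon/2}/4).$$

The proof of Lemma A3, and hence of (1), applies to every sequence of pooled samples taken from the sets $\Omega_N$. So (1) holds uniformly on $\Omega_N$. Since $V=O(N^{1-d\epsilon})$, taking expectations gives the unconditional statement. ∎

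### Appendix A.7. Proof of Theorem 3

All limits here are almost sure. Let $\eta=\rho\,dF/dH\in[0,1]$, and also write $\eta$ for the vector with entries $\eta(Z_i)$. We first show that

$$\frac1N\sum_i|(W\sigma)_i-\eta(Z_i)|\to0.\tag{16}$$

Following the method of Stone [16], approximate $\eta$ in $L^2(H)$ by a bounded uniformly continuous function $\eta'$. By (5), $\|W\eta'-\eta'\|_1=o(N)$. Lemma A1 and the strong law control the contribution of $\eta-\eta'$. Hence $\|W\eta-\eta\|_1=o(N)$.

Next let $u=\sigma-\eta$. Use cells whose side is the power of 2 lying in $(\delta b/2,\delta b]$, and let $u_c$ be the sum of the $u_j$ in cell $c$. Because $\rho(1-\eta)\,dF=(1-\rho)\eta\,dG$, the mean of $\sum_ju_j1\{Z_j\in Q\}$ is $o(N)$ uniformly over Borel sets $Q$. There are $O(\log N)$ possible grids. For each, the cells meeting a fixed ball have $\exp\{O(N^{1-d\epsilon})\}$ unions. Hoeffding's inequality and the Borel–Cantelli lemma, followed by enlarging the ball, give $\sum_c|u_c|=o(N)$.

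By (4), making the kernel constant on pairs of cells changes each $(Wu)_i$ by $O(\delta)$. The denominator in row $i$ is then at least $L(0)(N_{c_i}-1)$. Summing within cells, and treating singly occupied cells separately, gives

$$\|Wu\|_1\le C\delta N+C_\delta\Big(\sum_c|u_c|+|\mathcal O|\Big).$$

Since $\delta$ is arbitrary, (16) follows.

For $0<a<1$, (16) and the strong law show that $N^{-1}\sum_i\log\max(B_i,a)$ converges to

$$\rho\int\log\max\Big(\frac\eta\rho,a\Big)dF+(1-\rho)\int\log\max\Big(\frac{1-\eta}{1-\rho},a\Big)dG .$$

This tends to $\Delta$ as $a\downarrow0$. It remains to bound the truncation error $\sum_i\log^+(a/B_i)$.

Use cells of side $b$, and call a point *isolated* if no other point in its cell has the same label. If cell $c$ contains $k\ge2$ points with a given label, (4) gives $B_i\ge\kappa k/s_c$ for each of them. The points that are not isolated therefore contribute at most

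$$a\sum_{i\text{ not isolated}}B_i^{-1}\le Ca\sum_cs_c\le CaN .$$

For large $N$, at least half of each sample lies in a fixed ball $\{|x|\le R_0\}$. Every point then satisfies $B_i\ge\ell((|Z_i|+R_0)/b)/(3\ell(0))$. By A6,

$$\log^+(1/B_i)\le C\{\log^\gamma N+\log^\gamma(1+|Z_i|)\}.$$

There are $O(N^{1-d\epsilon/2})$ isolated points with $|Z_i|\le N^{\epsilon/2}$, and they contribute $o(N)$. The remaining isolated points contribute at most

$$C\sum_i\log^\gamma(1+|Z_i|)\,1\{|Z_i|>N^{\epsilon/2}\},$$

which is $o(N)$ by A6 and the strong law. Letting $a\downarrow0$ proves that $ALB\to\Delta$. This limit is positive when $F\ne G$.

For the p-value, use cells of side $\delta b$. Replacing the kernel by $L_{c_i-c_j}$ changes each term of $T(W)$ by $O(\delta)$. Including $Z_i$ in its own estimate can only increase the share of its label, and it makes the fitted label probability constant within each cell. Thus $T(W)\le\sum_cU_c+C\delta N$ for every labeling. By (3) and (6), for $0<t<1$ and every $x$,

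$$P^*(N\cdot ALB\ge x)\le C\sqrt N\,\{2/(1-t)\}^{|\mathcal O|}\,e^{-t(x-2-C\delta N)}.$$

Substitute the observed value $x=N\Delta+o(N)$, use $|\mathcal O|=o(N)$, and let $\delta\to0$ and $t\uparrow1$. ∎
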